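# ROUNDS OF ADAPTATION AND THE CURSE OF DIMENSIONALITY FOR CONVEX GAUSSIAN RARE EVENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Gaussian vector hitting a $d$-dimensional box, exponential tilting needs a sample size that is a polynomial of degree $d/2$ in the rarity parameter. We ask for the smallest worst-case degree of any method that observes only hits and misses and samples in $r$ adaptive rounds. We assume that the rare-event set is convex and that its dominating point and an interior ball are known. We fix $d\ge3$ and $r$, and count only simulation runs. For general convex sets the optimal degree is exactly $(d-2)/(2r)$. For boxes with unknown faces it is $d/(2r^2)$, up to an additive error of at most $3/2$. For polyhedra with at most $n$ facets it is within $1$ of $\min\{(d-2)/(2r),\,n/(2r^2)\}$. A degree that stays bounded in $d$ therefore takes order $d$ rounds for convex sets, but only order $\sqrt d$ rounds for boxes.

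## 1 INTRODUCTION

Importance sampling (IS) by exponential tilting is asymptotically optimal for convex Gaussian rare events (Sadowsky and Bucklew 1990). Bai et al. (2023) showed that this guarantee can conceal a large cost. For a box in $\mathbb R^d$, the squared relative error grows like $\gamma^{d/2}$ in the rarity parameter $\gamma$. They asked how far this extends beyond boxes and whether other estimators escape it.

Escape is possible when the geometry is known. Botev (2017) obtains vanishing relative error from the list of linear constraints. Li et al. (2026) and Wang et al. (2026) obtain bounded or vanishing relative error, on events of high probability, from the curvature of a smooth boundary. In the AI applications that motivate Bai et al. (2023), however, the set is often a black box that reports only success or failure (Arief et al. 2021). Its shape must then be learned from pilot runs, as in the cross-entropy method (Rubinstein and Kroese 2004). Runs within a batch can be executed in parallel, whereas batches must follow one another. This leads to our question: *what is the smallest degree attainable with $r$ batches?*

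The two extremes have been studied in the theory of volume computation. With unrestricted adaptation, random walks integrate log-concave functions at a cost polynomial in $d$ and in the logarithm of the aspect ratio (Lovász and Vempala 2006; see Liu et al. 2026 for recent rounding bounds). With no adaptation, Rademacher and Vempala (2008) use randomly rotated bricks to prove a lower bound of about $d^{d/2}$ queries. Cornelissen et al. (2025) fix the dimension and study the dependence on accuracy. Zhou et al. (2024) and Dogariu (2026) give lower bounds on the number of rounds for log-concave sampling in growing dimension. We know of no earlier determination of the degree for a fixed number $r\ge2$ of rounds.

We answer the question for convex sets with a known dominating point and a known interior ball, with $d\ge3$ and $r$ fixed and $\gamma\to\infty$. For general convex sets, the optimal worst-case degree is exactly $(d-2)/(2r)$. In particular, no one-round method lowers the degree $d/2$ by more than one. The lower bound does not require the set to change with $\gamma$: any method of smaller degree fails on some fixed convex set along a sequence $\gamma\to\infty$. For boxes, adaptation is quadratically more effective, and the worst-case degree is within $3/2$ of $d/(2r^2)$. Polyhedra interpolate between the two laws as their number of facets grows.

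The reason for the difference is as follows. If $j$ directions of the set are hidden, a batch of $N$ runs extends the explored region by a factor of about $N^{1/j}$. A general convex set can hide $d-2$ directions afresh in every round. Hiding $j$ directions, however, takes about $j$ facets, and a facet that has been seen can be learned accurately enough never to hide anything again. A box must therefore spread its $d$ facets over the $r$ rounds.

Our lower bounds use the round-by-round argument of Nemirovski (1994), and for $r=1$ they reduce to the idea of Rademacher and Vempala (2008). Our sampler for convex sets is a large-step version of rounding through growing truncations (Kannan et al. 1997). The nested cones that make these two sides meet, and the facet-counting argument behind the $1/r^2$ law, appear to be new.

Section 2 sets up the problem. Section 3 proves the results, and Section 4 discusses their limits.

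## 2 BACKGROUND

### 2.1 Exponential Tilting and Its Degree

Let $X_\gamma\sim\mathcal N(\gamma\lambda,\gamma\Sigma)$ in $\mathbb R^d$ with $d\ge3$. Let $p=P(X_\gamma/\gamma\in\mathscr E)$ for a closed convex set $\mathscr E\not\ni\lambda$. The dominating point $a$ is the point of highest density in $\mathscr E$, and tilting moves the mean of $X_\gamma/\gamma$ to $a$. For $\mathscr E=\{x\ge a\}$ with $\Sigma^{-1}(a-\lambda)>0$, Theorem 1 of Bai et al. (2023) shows that the tilted estimator has squared relative error of order $\gamma^{d/2}$.

After an affine change of variables and a constant rescaling of $\gamma$, we may assume that $\lambda=0$, $\Sigma=I$ and $a=e_1$. We work with $z=\gamma(x-a)$ and $K=\gamma(\mathscr E-a)$. Then $0\in K\subset\{z_1\ge0\}$ and

$$p=(2\pi\gamma)^{-d/2}e^{-\gamma/2}\,W(K),\qquad W(K)=\int_K\phi(z)\,dz,\qquad \phi(z)=e^{-z_1-|z|^2/(2\gamma)}.\tag{1}$$

If $\mathscr E-a$ is a cone, then $K=\mathscr E-a$.

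### 2.2 Sampling in Rounds

Let $\mathbb B$ be the Euclidean unit ball, and fix $z_0\in\mathbb R^d$ and $0<\rho<e_1^\top z_0$. We consider three classes:

- $\mathsf{Conv}$ consists of the closed convex sets with dominating point $a$ that contain $a+z_0+\rho\mathbb B$.
- $\mathsf{Poly}_n\subset\mathsf{Conv}$ consists of those that are intersections of at most $n$ closed half-spaces.
- $\mathsf{Box}\subset\mathsf{Poly}_d$ consists of those of the form $\{x:Bx\ge Ba\}$, where $B$ has linearly independent rows.

The ball excludes sets too thin to be found at all. By convexity, $K\supset z_0+\rho\mathbb B$ for $\gamma\ge1$.

**Definition 1** An *$r$-round procedure with budget $N$* submits at most $N$ points in each of $r$ rounds and is told which of them lie in $\mathscr E$. The points may be random and may depend on the outcomes of earlier rounds. It then outputs $\hat p$, and it *fails* if $|\hat p-p|>\delta p$. For a class $\mathsf F$, let $N_r(\mathsf F,\gamma)\ge1$ be the least budget with which some procedure fails with probability at most $\varepsilon$ for every $\mathscr E\in\mathsf F$. The *optimal degree* is
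$$\kappa_r(\mathsf F)=\limsup_{\gamma\to\infty}\frac{\log N_r(\mathsf F,\gamma)}{\log\gamma}.$$

Here $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$ are fixed. Procedures know $\gamma$, $a$, $z_0$, $\rho$ and the class, and their computation between rounds is not counted. Exponential tilting is a one-round procedure.

Throughout, $\gamma$ is large, and $c,C>0$ depend only on $d,r,n,z_0,\rho,\delta,\varepsilon$. We write $f\lesssim f'$ if $f\le(\log\gamma)^Cf'$.

### 2.3 Standard Facts

We use four facts about a convex body $L\subset\mathbb R^d$ (Schneider 2014).

- *John's theorem:* some affine image of $L$ lies between $\mathbb B$ and $d\mathbb B$.
- *The Rogers–Shephard inequality:* $\operatorname{vol}(L-L)\le4^d\operatorname{vol}L$.
- *Cauchy's formula:* if $L$ is a polytope with facets $F$ and unit normals $\nu_F$, and $|v|=1$, then $\sum_F\operatorname{area}(F)|\nu_F^\top v|$ is twice the area of the projection of $L$ along $v$.
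- *Brunn's theorem:* if $L=-L$, the areas of parallel sections do not increase with distance from the origin.

Brunn's theorem and an inscribed double cone show that, if $L=-L$ and $w=\max_L|z_i|$, then

$$\tfrac2d\,w\operatorname{area}(L\cap e_i^\perp)\le\operatorname{vol}L\le2w\operatorname{area}(L\cap e_i^\perp).\tag{2}$$

We also use a learning bound of Blumer et al. (1989). Intersections of at most $n$ half-spaces have finite VC dimension. Consequently, suppose that $N\ge C\epsilon^{-1}\log(\gamma/\epsilon)$ independent points from a distribution $q$ are labelled by such a set $K$. Then, with probability at least $1-1/\gamma$, every such set $\hat K$ that agrees with the labels has $q(K\triangle\hat K)\le\epsilon$.

## 3 ADAPTIVE SAMPLING IN HIGH DIMENSIONS

### 3.1 An IS Distribution and a Lower-Bound Principle

Put $M=(\log\gamma)^2$, $R=M\sqrt\gamma$, $Q=[-1,1]^d$ and $\sigma_0=|z_0|+\rho$. For a *scale* $\sigma\ge\sigma_0$, define

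$$L=K\cap\{z_1\le M\}\cap RQ,\qquad L(\sigma)=L\cap\sigma Q,\qquad S(\sigma)=\operatorname{conv}\big(L(\sigma)\cup-L(\sigma)\big).$$

Then $\operatorname{vol}S(\sigma)\le4^d\operatorname{vol}L(\sigma)$, and $w_\sigma(u):=\max_{z\in L(\sigma)}|u^\top z|\ge\rho|u|$.

For a set $\mathcal U$ of at most $C$ unit vectors, let $\bar{\mathcal U}=\mathcal U\cup\{e_1,\dots,e_d\}$ and

$$\Pi(\mathcal U,\sigma)=\{z:|u^\top z|\le w_\sigma(u)\text{ for all }u\in\bar{\mathcal U}\},\qquad\Delta(\mathcal U,\sigma)=\frac{\operatorname{vol}\Pi(\mathcal U,\sigma)}{\operatorname{vol}L(\sigma)}.$$

Thus $\Delta$ measures how loosely slabs with normals in $\bar{\mathcal U}$ enclose $L(\sigma)$. Since $0\in L$, we have $L(\theta\sigma)\subset\theta L(\sigma)$ for $\theta\ge1$. Hence

$$\Pi(\mathcal U,\theta\sigma)\subset\theta\,\Pi(\mathcal U,\sigma),\qquad\Pi(\mathcal U,\sigma)\subset RQ\cap\sigma Q\cap\{|z_1|\le M\}.\tag{3}$$

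Our IS density $q_{\mathcal U}$ uses the normals but needs no knowledge of the widths. To sample from it, choose a basis $u_1,\dots,u_d$ from $\bar{\mathcal U}$ uniformly at random. Draw independent $\zeta_1,\dots,\zeta_d$ with density proportional to $1/(1+|\zeta|)$ on $[-\gamma,\gamma]$, and solve $u_i^\top z=\zeta_i$. From $N$ draws we form

$$\hat p=(2\pi\gamma)^{-d/2}e^{-\gamma/2}\,\frac1N\sum_{k=1}^N\mathbb I(z^{k}\in L)\frac{\phi(z^{k})}{q_{\mathcal U}(z^{k})}.\tag{4}$$

**Lemma 1** Suppose that $\mathscr E\in\mathsf{Conv}$.

(a) On $2S(\sigma)$ we have $q_{\mathcal U}\gtrsim1/\big(\Delta(\mathcal U,\sigma)\operatorname{vol}L(\sigma)\big)$.

(b) The estimator (4) fails with probability $\lesssim\Delta(\mathcal U,R)/N$.

*Proof.* (a) Choose the basis from $\bar{\mathcal U}$ that maximizes the absolute determinant of the vectors $u_i/w_\sigma(u_i)$. By Cramer's rule, every $u/w_\sigma(u)$ with $u\in\bar{\mathcal U}$ is a combination of these vectors with coefficients in $[-1,1]$. So the parallelepiped $\{|u_i^\top z|\le w_\sigma(u_i),\ i\le d\}$ lies in $d\,\Pi(\mathcal U,\sigma)$, which gives

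$$\frac{2^d\prod_iw_\sigma(u_i)}{|\det(u_1,\dots,u_d)|}\le d^d\operatorname{vol}\Pi(\mathcal U,\sigma).$$

On $2S(\sigma)$ we have $|u_i^\top z|\le\gamma$ and $1+|u_i^\top z|\le(2+1/\rho)w_\sigma(u_i)$. This basis alone therefore contributes at least $c(\log\gamma)^{-d}|\det(u_1,\dots,u_d)|/\prod_iw_\sigma(u_i)$ to $q_{\mathcal U}(z)$.

(b) We have $W(L)\ge c$, while
$$W(K\setminus L)\le e^{-M}(2\pi\gamma)^{(d-1)/2}+e^{-M^2/4}(4\pi\gamma)^{d/2}\to0.$$
So the relative bias of (4) tends to zero, uniformly in $\mathscr E$. Moreover, $L/M\subset L$ and $\phi\ge e^{-1-d/2}$ on $L/M$, so $\operatorname{vol}L\lesssim W(L)$. Since $\phi\le1$ on $L$, part (a) gives $\int_L\phi^2/q_{\mathcal U}\lesssim\Delta(\mathcal U,R)W(L)^2$. Chebyshev's inequality completes the proof. □

All lower bounds come from the next lemma.

**Lemma 2** Let $\xi_1,\dots,\xi_r$ be random elements that determine two sets $K^-,K^+$ with $W(K^+)>\frac{1+\delta}{1-\delta}W(K^-)$. Suppose that, for each $t\le r$, the elements $\xi_1,\dots,\xi_t$ determine sets with $G_t\subset K^\pm\subset U_t$, and that
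$$P(z\in U_t\setminus G_t\mid\xi_1,\dots,\xi_{t-1})\le\eta\quad\text{for every }z.$$
If $K$ is chosen from $K^\pm$ by an independent fair coin, then every $r$-round procedure with budget $N$ fails with probability at least $(1-rN\eta)/2$.

*Proof.* Condition on the internal randomness of the procedure, and run it with the points of round $t$ labelled by membership in $U_t$. Those points are then functions of $\xi_1,\dots,\xi_{t-1}$. With probability at least $1-rN\eta$, no point of any round $t$ lies in $U_t\setminus G_t$. In that case all labels are correct for both $K^-$ and $K^+$, so the procedure gives the same output for both. By (1), that output fails for at least one of them. □

Both of our constructions use $g(y)=\max_{0\le i\le j}\beta_i^\top y$ on $\mathbb R^j$, where the unit vectors $\beta_i$ are the vertices of a regular simplex centered at $0$. This function is sublinear and satisfies $|y|/j\le g(y)\le|y|$. An upper bound on $g(y)$ amounts to $j+1$ linear inequalities. We also put
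$$A_0=\max\{|z|/z_1:z\in z_0+\rho\mathbb B\}\ge1.$$

### 3.2 General Convex Sets

We first bound the loss from using old normals at a larger scale. One dimension is saved because $z_1$ is confined to $[0,M]$. Another is saved because $L(\sigma)$ either grows in some direction or has stopped changing.

**Lemma 3** Suppose that $\mathscr E\in\mathsf{Conv}$ and $\theta\ge1$. Then $\Delta(\mathcal U,\theta\sigma)\le CM\theta^{d-2}\Delta(\mathcal U,\sigma)$.

*Proof.* We may assume that $L(\theta\sigma)\ne L(\sigma)$. Decreasing $\theta$ without changing $L(\theta\sigma)$, we may also assume that $L(\theta\sigma)$ contains a point with $|z_i|=\theta\sigma$ for some $i$. By (2), (3) and $w_\sigma(e_1)\ge\rho$,

$$\operatorname{vol}\Pi(\mathcal U,\theta\sigma)\le2M\theta^{d-1}\operatorname{area}\big(\Pi(\mathcal U,\sigma)\cap e_1^\perp\big)\le\frac{dM}\rho\,\theta^{d-1}\operatorname{vol}\Pi(\mathcal U,\sigma).$$

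By (2) again,

$$\operatorname{vol}S(\theta\sigma)\ge\frac2d\,\theta\sigma\operatorname{area}\big(S(\sigma)\cap e_i^\perp\big)\ge\frac\theta d\operatorname{vol}S(\sigma).$$

Hence $\operatorname{vol}L(\theta\sigma)\ge c\theta\operatorname{vol}L(\sigma)$, and the claim follows. □

For the lower bound we intersect $r$ cones. Each is narrower than the previous one and points in a random direction inside it. Each also has its apex set further back, so that it cuts nothing off at short range.

Fix $1\le j\le d-2$, and write $z=(h,s,y,y')\in\mathbb R\times\mathbb R\times\mathbb R^j\times\mathbb R^{d-j-2}$. Given $T\ge1$ and $A\ge A_0$, put $\theta=(\sqrt\gamma/(TA))^{1/r}$ and assume that $\theta\ge2$. Let $\xi_1,\dots,\xi_r$ be independent and uniform on the ball of radius $1/2$ in $\mathbb R^j$, and put $v_t=\sum_{i\le t}\theta^{1-i}\xi_i$. Then $|v_t|\le1$, and $|v_i-v_t|\le\theta^{-t}$ for $i\ge t$. Consider the constraints

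$$g(y-sv_t)\le4tAh+\theta^{-t}s\quad(t=1,\dots,r),\qquad s\le\tau\theta^rAh.\tag{5}$$

Let $K^-$ and $K^+$ be the cones obtained with $\tau=1$ and $\tau=T$, respectively. Each is defined by $r(j+1)+1$ linear inequalities.

**Lemma 4** There are constants $T$ and $C_1$, independent of $A$ and $\gamma$, such that $K^\pm$ satisfy the hypotheses of Lemma 2 with $\eta=C\theta^{-j}$, and

$$\{|(s,y)|\le Ah\}\subset K^\pm\subset\{|(s,y)|\le C_1\sqrt\gamma\,h\},\tag{6}$$

$$W\big(K^+\cap\{h\le1\}\big)>\tfrac{1+\delta}{1-\delta}\,W\big((K^--e_1)\cap\{h\ge0\}\big).\tag{7}$$

In particular, $a+K^\pm\in\mathsf{Conv}$.

*Proof.* The constraints give $-4\theta Ah\le s\le\tau\theta^rAh$, and hence $h\ge0$. They also give $|y-sv_r|\le j(4r+\tau)Ah$. This proves the second inclusion in (6), with $C_1$ independent of $T$. The first inclusion follows from $g(y-sv_t)\le|y|+|s|$.

Let $U_t$ be defined by $h\ge0$ and the first $t$ constraints in (5), and let $G_t=U_t\cap\{|s|\le\theta^tAh\}$. For $z\in G_t$ and $i>t$,

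$$g(y-sv_i)\le g(y-sv_t)+\theta^{-t}|s|\le(4t+2)Ah\le4iAh+\theta^{-i}s.$$

Also $s\le\theta^rAh$. Thus $G_t\subset K^-\subset K^+\subset U_t$.

If $z\in U_t\setminus G_t$, then $Ah<\theta^{-t}|s|$, and so $|y/s-v_t|\le j(4r+1)\theta^{-t}$. Given $z$ and $\xi_1,\dots,\xi_{t-1}$, this confines $\xi_t$ to a ball of radius $j(4r+1)/\theta$. That event has probability at most $C\theta^{-j}$.

It remains to prove (7), which implies the required gap because $K^-\subset K^--e_1$. The coordinates $y'$ contribute the same factor to both sides, so we omit them. The section of $K^-$ at height $h$ has volume at most $C\theta^r(Ah)^{j+1}$. The right side of (7) is therefore at most $C\theta^rA^{j+1}$. On the other hand, $K^+$ contains

$$\{0\le h\le1,\ \ 0\le s\le T\theta^rAh,\ \ |y-sv_r|\le Ah\},$$

on which $\phi\ge c$ by (6). The left side of (7) is therefore at least $cT\theta^rA^{j+1}$. Neither constant depends on $T$, so a large $T$ gives (7). □

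**Theorem 1** Suppose that $d\ge3$ and $r\ge1$.

(a) We have $c\,\gamma^{(d-2)/(2r)}\le N_r(\mathsf{Conv},\gamma)\lesssim\gamma^{(d-2)/(2r)}$. In particular,
$$\kappa_r(\mathsf{Conv})=\frac{d-2}{2r}.$$

(b) Suppose that for each $\gamma$ we are given an $r$-round procedure, with budget $O(\gamma^\kappa)$ for some $\kappa<(d-2)/(2r)$. Then there is one set $\mathscr E\in\mathsf{Conv}$, not depending on $\gamma$, for which $\limsup_{\gamma\to\infty}P(|\hat p-p|>\delta p)\ge1/2$.

*Proof.* (a) The lower bound follows from Lemmas 2 and 4 with $j=d-2$ and $A=A_0$.

For the upper bound, put $\theta=(R/\sigma_0)^{1/r}$ and $\sigma_t=\theta^t\sigma_0$. Take $N=\lceil\theta^{d-2}(\log\gamma)^{C_0}\rceil$ for a large constant $C_0$, and start from $\mathcal U_0=\emptyset$. Round $t$ draws $N$ points from $q_{\mathcal U_{t-1}}$, and proceeds as follows.

- If $t<r$, select $d$ of the points that fell in $L(\sigma_t)$ so as to maximize $|\det V|$, where $V$ has these points as columns. Let $\mathcal U_t$ consist of the normalized rows of $V^{-1}$. If no invertible $V$ exists, take $\mathcal U_t=\emptyset$.
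- If $t=r$, output (4).

We claim that, with probability $1-o(1)$, $\Delta(\mathcal U_t,\sigma_t)\le C$ for all $t<r$. This holds for $t=0$ by (3). Suppose it holds for $t-1$. Lemma 3 then gives

$$\Delta(\mathcal U_{t-1},\sigma_t)\lesssim\theta^{d-2}.\tag{8}$$

Let $x_1,\dots,x_d\in L(\sigma_t)$ attain the largest absolute determinant $D$ among all points of $L(\sigma_t)$. In this basis, every point of $L(\sigma_t)$ has coordinates in $[-1,1]$. Consider the subsets

$$\Big(1-\frac1{4d}\Big)x_i+\frac1{4d}L(\sigma_t),\qquad i=1,\dots,d,$$

of $L(\sigma_t)$. Each has relative volume $(4d)^{-d}$. By (8) and Lemma 1(a), all of them are hit with probability $1-o(1)$.

Take one point from each subset. In the basis $(x_i)$, the resulting matrix has smallest singular value at least $1-\frac1{4d}-\frac14\ge\frac12$. Hence $|\det V|\ge2^{-d}D$. By Cramer's rule, every point of $L(\sigma_t)$ has coordinates of absolute value at most $2^d$ in the basis $V$. Therefore

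$$\operatorname{vol}\Pi(\mathcal U_t,\sigma_t)\le2^{d(d+1)}|\det V|\le2^{d(d+1)}d!\operatorname{vol}L(\sigma_t),$$

because $L(\sigma_t)$ contains the simplex spanned by $0$ and the columns of $V$. This proves the claim. Since $\sigma_r=R$, inequality (8) with $t=r$ and Lemma 1(b) finish part (a).

(b) Take $j=d-2$. Let $K_1,K_2,\dots$ be independent cones from Lemma 4, where $K_k$ is built with $\gamma=\gamma_k$ and $A=\log\gamma_k$, and its sign is chosen by a fair coin. Choose $\gamma_1$ large, and let $\gamma_k$ increase so fast that

$$\log\gamma_{k+1}\ge C_1\sqrt{\gamma_k},\qquad\frac{\gamma_{k+1}}{2\gamma_k}\ge(C_1+1)\sqrt{\gamma_{k+1}}.$$

Define
$$\mathscr E=\{x_1\ge1\}\cap\bigcap_{i\ge1}\big(a-e_1/\gamma_i+K_i\big).$$
By (6), the set $K_i-e_1$ contains both $K_i$ and $\frac12\mathbb B$. In particular, $\mathscr E\in\mathsf{Conv}$.

At $\gamma=\gamma_k$ the rescaled set is $F\cap(K_k-e_1)$, where
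$$F=\{h\ge0\}\cap\bigcap_{i\ne k}\frac{\gamma_k}{\gamma_i}(K_i-e_1)$$
is independent of $K_k$. We check that $F\supset K_k^+\cap\{h\le1\}$. For $i>k$, (6) gives $K_k^+\subset K_i$. For $i<k$, the $i$-th set contains the ball of radius $\gamma_k/(2\gamma_i)$ about $0$, which is large enough by (6).

By (7), Lemma 2 now applies conditionally on $F$, with each of its sets $U$ replaced by $F\cap(U-e_1)$. Let $f_k(\mathscr E)$ be the failure probability at $\gamma_k$. We obtain

$$E f_k(\mathscr E)\ge\frac12-O\Big(\gamma_k^\kappa\big(\log\gamma_k/\sqrt{\gamma_k}\big)^{(d-2)/r}\Big)\to\frac12.$$

By the reverse Fatou lemma, $E\limsup_kf_k(\mathscr E)\ge1/2$. Some realization of $\mathscr E$ therefore has the stated property. □

### 3.3 Polyhedra and Boxes

Now suppose that $\mathscr E\in\mathsf{Poly}_n$, and fix a representation of $K$ by at most $n$ half-spaces. We first show that the shape of $L(\sigma)$ is determined by facets that are large enough to be learned.

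**Lemma 5** There are constants $C_2\ge1$ and $c_2>0$ such that, for every $\sigma\ge\sigma_0$, some set $J(\sigma)$ of unit normals of $K$ has the following two properties.

(a) $\Pi(J(\sigma),\sigma)\subset C_2S(\sigma)$.

(b) Suppose that $\hat K$ is an intersection of finitely many closed half-spaces with
$$\operatorname{vol}\big((K\triangle\hat K)\cap2S(\sigma)\big)\le\frac{c_2}R\operatorname{vol}L(\sigma).\tag{9}$$
Then each $u\in J(\sigma)$ admits a normal $\hat u$ of $\hat K$ and a scalar $\alpha$ such that $|(u-\alpha\hat u)^\top z|\le w_\sigma(u)$ for all $z\in RQ$.

One may take $J(\sigma_0)=\emptyset$.

*Proof.* For $\sigma=\sigma_0$ and $J=\emptyset$, part (a) follows from (3) and $S(\sigma_0)\supset\rho\mathbb B$, and part (b) is vacuous.

In general, John's theorem gives coordinates $z=z^*+\Gamma y$ in which $L(\sigma)$ becomes a polytope $L'$ with $\mathbb B\subset L'\subset d\mathbb B$. Since $0\in L(\sigma)$, we have $\Gamma\mathbb B\subset S(\sigma)\subset2d\,\Gamma\mathbb B$. Equivalently,

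$$|\Gamma^\top u|\le w_\sigma(u)\le2d\,|\Gamma^\top u|\quad\text{for all }u.\tag{10}$$

(a) The polytope $L'$ has at most $n+2d+1$ facets, each of area at most $C$, and all its projections have area at least $c$. By Cauchy's formula there is a constant $c_3>0$ with the following property: for every unit vector $v$, some facet $F$ has $\operatorname{area}(F)\ge c_3$ and $|\nu_F^\top v|\ge c_3$. Call a facet *large* if its area is at least $c_3$.

Let $J(\sigma)$ consist of the normals of those half-spaces of $K$ whose boundary contains a large facet. Every other large facet has normal $\pm e_i$ in the original coordinates. If $\Gamma y\in\Pi(J(\sigma),\sigma)$, then (10) gives $|\nu_F^\top y|\le2d$ for every large facet $F$. Hence $|y|\le2d/c_3$, which proves (a).

(b) We work in the coordinates $y$. Let $u$ correspond to a large facet $F\subset\{\nu^\top y=\beta\}$, where $\nu$ is the outer unit normal and $1\le\beta\le d$. As $F$ has diameter at most $2d$, it contains a $(d-1)$-dimensional disc of radius $c$. Let $y_0$ be its center.

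The convex hull of this disc and the origin lies in $L'$. It contains the inner half of a ball $V=y_0+b\mathbb B$, for a constant $b\in(0,1]$. So within $V$ the set $K$ coincides with $\{\nu^\top y\le\beta\}$. In the original coordinates, $V\subset L(\sigma)+S(\sigma)\subset2S(\sigma)$. By (9), the part of $K\triangle\hat K$ in $V$ has volume at most $\epsilon:=Cc_2/R$.

For a suitable constant $C'$, the layer
$$\{|y-y_0|\le b/2,\ \ 0<\nu^\top y-\beta<C'\epsilon\}$$
has volume greater than $\epsilon$. It lies outside $K$, so it contains a point $y_1\notin\hat K$. This point violates a constraint of $\hat K$, whose outer unit normal we call $\hat\nu$. Consider the wedge

$$\{|y-y_1|\le b/2,\ \ \hat\nu^\top(y-y_1)\ge0,\ \ \nu^\top(y-y_1)\le0\}.$$

It lies in $V$ and misses $\hat K$, and its volume is a constant times the angle between $\nu$ and $\hat\nu$. Except for a slab of volume at most $C\epsilon$, it lies in $K$. Hence $|\nu-\hat\nu|\le C\epsilon$.

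Let $\hat u$ be the normal of that constraint in the original coordinates. For a suitable $\alpha$ we have $|\Gamma^\top(u-\alpha\hat u)|\le C\epsilon|\Gamma^\top u|$. By (10),

$$\rho|u-\alpha\hat u|\le w_\sigma(u-\alpha\hat u)\le C\epsilon\,w_\sigma(u).$$

Since $|z|\le\sqrt dR$ on $RQ$, a small enough $c_2$ gives the claim. □

The next lemma replaces the exponent $d-2$ of Lemma 3 by the number of new facets.

**Lemma 6** Suppose that $J\supset J(\sigma)$ is a set of unit normals of $K$. Let $\theta\ge1$ and $j=|J(\theta\sigma)\setminus J|$. Then $\Delta(J,\theta\sigma)\le C\theta^j$.

*Proof.* By (3) and Lemma 5(a),
$$\Pi(J,\theta\sigma)\subset\theta\,\Pi(J(\sigma),\sigma)\subset C_2\theta\,S(\theta\sigma).$$
So $|u^\top z|\le C_2\theta\,w_{\theta\sigma}(u)$ on $\Pi(J,\theta\sigma)$, for every $u$.

Intersect $\Pi(J,\theta\sigma)$ successively with the $j$ slabs $\{|u^\top z|\le w_{\theta\sigma}(u)\}$, where $u\in J(\theta\sigma)\setminus J$. Each intermediate set is symmetric and convex. By Brunn's theorem, each step retains at least a fraction $1/(C_2\theta)$ of the volume. The final set lies in $\Pi(J(\theta\sigma),\theta\sigma)\subset C_2S(\theta\sigma)$, whose volume is at most $C\operatorname{vol}L(\theta\sigma)$. □

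**Theorem 2** Suppose that $d\ge3$ and $n,r\ge1$. Then

$$\frac1{2r}\min\Big\{d-2,\ \Big\lfloor\frac{n-1}r\Big\rfloor-1\Big\}\le\kappa_r(\mathsf{Poly}_n)\le\min\Big\{\frac{d-2}{2r},\ \frac n{2r^2}+\frac12\Big\}.$$

In particular, $\kappa_r(\mathsf{Poly}_n)$ is within $1$ of $\min\{(d-2)/(2r),\,n/(2r^2)\}$. It equals $(d-2)/(2r)$ when $n\ge r(d-1)+1$.

*Proof.* Let $j$ be the minimum on the left. The lower bound is trivial if $j\le0$. Otherwise it follows from Lemmas 2 and 4 with $A=A_0$, since $r(j+1)+1\le n$. The first upper bound is Theorem 1. The last two assertions follow from the displayed bounds and $\lfloor(n-1)/r\rfloor\ge n/r-1$. It remains to prove the second upper bound.

*The procedure.* Put $\ell=\lceil\log_2(R/\sigma_0)\rceil$ and $\mu=n\ell/r^2$. For a large constant $C_0$, take
$$N=\lceil2^\mu R(\log\gamma)^{C_0}\rceil\lesssim\gamma^{n/(2r^2)+1/2}.$$
Start from $\mathcal U_0=\emptyset$. Round $t$ draws $N$ points from $q_{\mathcal U_{t-1}}$.

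- If $t<r$, find an intersection $\hat K_t$ of at most $n$ half-spaces that agrees with all outcomes so far. One exists, namely $K$. Let $\mathcal U_t$ be its set of unit normals.
- If $t=r$, output (4).

*The scales.* The following quantities depend on $K$ and are used only in the analysis. Put $k_0=0$ and $J_0=\emptyset$. Let $k_t$ be the smallest integer $k\in(k_{t-1},\ell]$ such that

$$(k-k_{t-1})\,\big|J(2^k\sigma_0)\setminus J_{t-1}\big|>\mu,\tag{11}$$

and put $k_t=\ell$ if there is none. Set $\sigma_t=2^{k_t}\sigma_0$ and $J_t=J_{t-1}\cup J(\sigma_t)$.

We claim that $k_r=\ell$. Otherwise (11) holds at $k=k_t$ for every $t\le r$, and the Cauchy–Schwarz inequality gives the contradiction

$$r\sqrt\mu<\sum_{t=1}^r\sqrt{(k_t-k_{t-1})\,|J_t\setminus J_{t-1}|}\le\sqrt{\ell n}=r\sqrt\mu.$$

Thus $\sigma_r\ge R$. We also have

$$\Delta(J_{t-1},\sigma_t)\le C2^\mu.\tag{12}$$

If $k_t=k_{t-1}$, this is Lemma 6 with $\theta=1$. Otherwise (11) is false at $k=k_t-1$, so Lemma 6 gives $\Delta(J_{t-1},\sigma_t/2)\le C2^\mu$. By (3), doubling the scale costs at most a factor $2^d$.

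*The induction.* Let $\Omega_t$ be the event that (9) holds at $\sigma=\sigma_t$ for every intersection of at most $n$ half-spaces that agrees with the outcomes of round $t$. Suppose that $\Omega_1,\dots,\Omega_{t-1}$ occur. Then $\hat K_{t-1}$ satisfies (9) at each of the scales $\sigma_1,\dots,\sigma_{t-1}$.

By Lemma 5(b), each $u\in J_{t-1}$ admits $\hat u\in\mathcal U_{t-1}$ and $\alpha$ with $|(u-\alpha\hat u)^\top z|\le w_{\sigma_t}(u)$ on $RQ$. For $z\in\Pi(\mathcal U_{t-1},\sigma_t)\subset RQ$, it follows that

$$|u^\top z|\le w_{\sigma_t}(\alpha\hat u)+w_{\sigma_t}(u)\le3w_{\sigma_t}(u).$$

Hence $\Pi(\mathcal U_{t-1},\sigma_t)\subset3\Pi(J_{t-1},\sigma_t)$, and (12) gives

$$\Delta(\mathcal U_{t-1},\sigma_t)\le C2^\mu.\tag{13}$$

By Lemma 1(a), $q_{\mathcal U_{t-1}}\gtrsim2^{-\mu}/\operatorname{vol}L(\sigma_t)$ on $2S(\sigma_t)$. By the learning bound of Section 2.3, with conditional probability at least $1-1/\gamma$, every $\hat K$ that agrees with round $t$ has $q_{\mathcal U_{t-1}}(K\triangle\hat K)\lesssim1/N$. For such $\hat K$,

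$$\operatorname{vol}\big((K\triangle\hat K)\cap2S(\sigma_t)\big)\lesssim\frac{2^\mu}N\operatorname{vol}L(\sigma_t).$$

The implied exponent of $\log\gamma$ does not depend on $C_0$. For large $C_0$ this gives (9), so $\Omega_t$ occurs.

Therefore (13) holds for $t=r$ with probability $1-o(1)$, and Lemma 1(b) completes the proof. □

The cones (5) have linearly dependent normals, so they are not boxes. The lower bound for boxes needs a second construction, which hides a different subspace in each round.

**Theorem 3** Suppose that $d\ge3$ and $r\ge1$. Then

$$\frac1{2r}\Big(\Big\lfloor\frac{d-2}r\Big\rfloor-1\Big)\le\kappa_r(\mathsf{Box})\le\frac d{2r^2}+\frac12.$$

In particular, $|\kappa_r(\mathsf{Box})-d/(2r^2)|\le3/2$.

*Proof.* The upper bound is Theorem 2 with $n=d$. The last assertion follows from the displayed bounds and $\lfloor(d-2)/r\rfloor\ge(d-1)/r-1$.

For the lower bound, we may assume that $j=\lfloor(d-2)/r\rfloor-1\ge1$. Put $m=r(j+1)+1\le d-1$, and write $z=(h,y,y')$ with $y\in\mathbb R^m$. Let $O$ be a uniformly random $m\times m$ orthogonal matrix, and split

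$$Oy=(y_1,\omega_1,\dots,y_r,\omega_r,\omega_{r+1}),\qquad y_t\in\mathbb R^j,\quad\omega_t\in\mathbb R.$$

Let $\xi_t$ be the block of rows that gives $(y_t,\omega_t)$. These blocks determine $|\omega_{r+1}|$. For a constant $T\ge1$, put
$$\theta=(\sqrt\gamma/T)^{1/r},\qquad H_0=2rA_0h,\qquad H_t=H_{t-1}-\theta^{-r}\omega_t.$$
Define $K^-$ (with $\tau=1$) and $K^+$ (with $\tau=T$) by

$$g(y_t)\le\theta^{t-1}\big(H_{t-1}+\theta^{-r}\omega_t\big)\quad(t=1,\dots,r),\qquad|\omega_{r+1}|\le\tau\theta^rH_r.\tag{14}$$

*These sets are boxes.* There are $m+1$ linear inequalities in (14). The span of the corresponding linear forms contains $H_r$ and $\omega_{r+1}$. Since $\sum_i\beta_i=0$, it also contains each $H_{t-1}+\theta^{-r}\omega_t$ and the coordinates of each $y_t$. Now use the identity

$$2H_{t-1}=\big(H_{t-1}+\theta^{-r}\omega_t\big)+H_t.\tag{15}$$

Downward induction on $t$ shows that the span contains all linear forms in $(h,y)$. So the $m+1$ forms are linearly independent.

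The same induction shows that all $H_t\ge0$ on $K^\pm$, and in particular $h\ge0$. By (15), we also have on $K^\pm$

$$H_t\le2H_{t-1},\qquad|\omega_t|\le\theta^rH_{t-1},\qquad|y_t|\le2j\theta^{t-1}H_{t-1}\qquad(t\le r).\tag{16}$$

Hence $|y|\le C\sqrt\gamma\,h$ on $K^\pm$, with $C$ independent of $T$.

If $|y|\le A_0h=H_0/(2r)$, then $H_r$ and every bracket in (14) are at least $H_0/2$, so all constraints hold. Thus $K^\pm\supset z_0+\rho\mathbb B$, and $a+K^\pm\in\mathsf{Box}$.

*The hypotheses of Lemma 2.* Let $U_t$ be defined by $H_t\ge0$ and the first $t$ constraints in (14). Put $y^{(t)}=(y_t,\omega_t,\dots,\omega_{r+1})$, whose norm is determined by $z$ and $\xi_1,\dots,\xi_{t-1}$. Let

$$G_t=U_t\cap\big\{|y^{(t)}|\le\theta^tH_{t-1}/(2r)\big\}.$$

On $G_t$ we have $\theta^{-r}|\omega_i|\le H_{t-1}/(2r)$ for all $i\ge t$. So $H_r$ and all later brackets in (14) are at least $H_{t-1}/2$, and all later constraints hold. Thus $G_t\subset K^-\subset K^+\subset U_t$.

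The bound on $|y_t|$ in (16) already holds on $U_t$. A point of $U_t\setminus G_t$ therefore has
$$|y_t|<\frac{4jr}{\theta}\,|y^{(t)}|.$$
Given $\xi_1,\dots,\xi_{t-1}$, the direction of $y^{(t)}$ is uniform on the unit sphere of a space of dimension at least $j+2$. Its first $j$ coordinates have a bounded density, so this event has probability at most $C\theta^{-j}$.

Finally, we compare the weights, omitting the common factor from $y'$. Multiplying $\omega_{r+1}$ by $T$ maps $K^-$ onto $K^+$ and preserves $h$. Hence $\int_{K^+}e^{-h}=T\int_{K^-}e^{-h}$. Since $K^+$ is a cone, the region $h\le1$ carries a fixed fraction of its integral. In that region $|(h,y)|^2/\gamma\le C$. So $W(K^+)\ge cT\,W(K^-)$ with $c$ independent of $T$.

For a large constant $T$, Lemma 2 gives $N_r(\mathsf{Box},\gamma)\ge c\theta^j$, which is of order $\gamma^{j/(2r)}$. □

**Example 1** Let $d=102$, so that the degree found by Bai et al. (2023) for exponential tilting is $51$. Theorems 1 and 3 give the following optimal degrees.

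| Rounds $r$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Convex sets | 50 | 25 | 10 | 5 |
| Boxes | 49.5 to 50 | 12.25 to 13.25 | 1.9 to 2.54 | 0.45 to 1.01 |

With one round, boxes are almost as hard as general convex sets. With five rounds, their degree is about four to five times smaller.

The boxes in Theorem 3 become more ill-conditioned as $\gamma$ grows, and they cannot be replaced by one fixed box of the type in Theorem 1 of Bai et al. (2023). For such a box, $B$ is square and $e_1$ is a strictly positive combination of its rows. Then $L\subset C_{\mathscr E}MQ$ for a constant $C_{\mathscr E}$ that depends on the box. By Lemma 1(b), one round from $q_\emptyset$ succeeds with a budget polylogarithmic in $\gamma$. So for one fixed box the polynomial cost is specific to tilting. Theorem 3 shows that it is unavoidable for a guarantee that is uniform over boxes, and Theorem 1(b) shows that it is unavoidable even for fixed convex sets.

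## 4 CONCLUSION AND DISCUSSION

We have studied how adaptation lowers the degree of the sample size for black-box convex Gaussian rare events, given the dominating point and an interior ball. With one round, no method improves substantially on the degree $d/2$ in the worst case. With $r$ rounds, the degree falls like $1/r$ for general convex sets and, up to a bounded additive term, like $1/r^2$ for boxes. Boxes are therefore representative of convex sets for non-adaptive sampling, but not for adaptive sampling.

Three questions remain open. First, the constants and the powers of $\log\gamma$ in our bounds depend on $d$. Our results thus concern the degree, and do not cover a dimension that grows with $\gamma$. Second, the term $1/2$ in Theorems 2 and 3 pays for learning each facet accurately enough to last through all scales. It dominates once $r$ exceeds $\sqrt d$, and we do not know the order of $\kappa_r(\mathsf{Box})$ as it tends to zero. Third, we have counted only simulation runs. A practical version of the polyhedral sampler would also need a fast method for fitting the facets.
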